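# A stochastic delay control problem whose maximum principle has no solution on any Brownian filtration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first construct a feedback equation which has a weak solution but no solution on any Brownian filtration. Then we realize it as the optimality equation of a control problem, with delay in the state and in the control, that satisfies the hypotheses of the maximum principle of Guo, Xiong and Zheng. The state is three-dimensional, the diffusion matrix is the identity and the control set is $[-1,1]$. The drift is affine and the running cost is uniformly convex in the control variables. The coefficients are smooth in the state and the control, and measurable in time. For any initial data, no admissible control satisfies the necessary condition, whichever Brownian filtration and driving Brownian motion are used, although an optimal control exists on another stochastic basis. A second version is $C^\infty$ in time as well, and has no optimal control on any Brownian filtration.

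## 1 Introduction

This paper concerns the controlled delay equation

$$
\begin{cases}
dX_t=b(t,X_t,X_{t-\delta},v_t,v_{t-\delta})\,dt+dB_t, & t\in[0,T],\\
X_t=\xi_t,\quad v_t=\gamma_t, & t\in[-\delta,0],
\end{cases}\tag{1.1}
$$

where $v$ takes values in a convex set $U$, and the cost functional

$$
J(v)=\mathbb E\Big[\int_0^T h(t,X_t,v_t,v_{t-\delta})\,dt+\Phi(X_T)\Big].\tag{1.2}
$$

This is a special case of the mean-field delay problem of Guo, Xiong and Zheng [11]. They prove that an optimal control $u$ satisfies

$$
\big\langle H_v(t)+\mathbb E^{\mathcal F_t}[H_{v_\delta}(t+\delta)],\,v-u_t\big\rangle\ge0\quad\text{for all }v\in U,\quad dt\otimes dP\text{-a.e.},\tag{1.3}
$$

where $H$ is the Hamiltonian. They also prove that (1.3) is sufficient under convexity in the state and the control. We call an admissible control satisfying (1.3) an *extremal*. We ask whether these results can be completed by an existence theorem, at least for extremals, when convexity in the state is replaced by non-degeneracy of the noise.

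The general stochastic maximum principle is due to Peng [14], and a mean-field version to Buckdahn, Djehiche and Li [2]. Chen and Wu [4] treated delays by means of the anticipated backward equations of Peng and Yang [15]. Without delay, our question has a positive answer. Suppose that $U$ is compact, $b$ is bounded and affine in $v$, and $h$ is convex in $v$. Under the usual continuity and growth conditions there is an optimal Markov feedback in the weak sense; see Haussmann and Lepeltier [12] and, for mean-field problems, Lacker [13, Theorem 2.3]. By Veretennikov's theorem [18], the resulting control is adapted to $B$.

For delay in the state, Fuhrman, Masiero and Tessitore [9] pass to a weak formulation, because they cannot guarantee a strong solution of the closed-loop equation. Gozzi and Masiero [10] explain that delay in the control also destroys the structure condition under which the control acts through the noise.

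Problems without a strong optimal control are known. Beneš, Karatzas and Rishel [1] gave one under partial observation. Wang and Zhang [20] obtained one from a non-Lipschitz equation without strong solutions. Such a failure can sometimes be repaired by changing the driving Brownian motion. The weak solution of Tsirelson's equation [16] generates a Brownian filtration [7], and Cox and Robinson [5] use the same property of another equation to recover a strong optimal control. Filtrations for which this is impossible go back to Vershik [19], Dubins, Feldman, Smorodinsky and Tsirelson [6], and Tsirelson [17].

We show that the first-order condition (1.3) alone can force a filtration of the latter kind. Theorem 5.1 gives a problem in $\mathbb R^3$, with $U=[-1,1]$, which satisfies the hypotheses of [11] and whose Hamiltonian has Hessian $I$ in $(v,v_\delta)$. It has no extremal, for any initial data, on any filtration generated by an initial $\sigma$-field and countably many independent Brownian motions or Lévy processes. It is an arbitrarily small perturbation of a linear-quadratic problem with convex cost functional. Its coefficients are discontinuous in time, as [11] permits. Theorem 5.2 gives a version which is $C^\infty$ in all variables, for which we exclude optimal controls on these filtrations. We know of no earlier example with either property under these regularity and convexity assumptions.

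Three ideas are borrowed:

- Resampling the initial noise is the cosiness argument of [17] and [8].
- The use of finite fields to keep two copies of a chain apart is adapted from an example of Tsirelson, discussed by Ceillier and Leuridan [3].
- Identity (4.3) is a weighted form of a classical identity for Hardy's averaging operator.

Our contribution is to obtain such a chain exactly from a regular control problem, in a way that leaves no other extremals.

## 2 Preliminaries

Throughout, $\delta=1$, $T=2$ and $U=[-1,1]$.

**Definition 2.1.** A *basis* is a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions, with a three-dimensional $(\mathcal F_t)$-Brownian motion $B$. It is a *Lévy basis* if, up to null sets,

$$\mathcal F_t=\mathcal F_0\vee\sigma(Z_r:r\le t),$$

where $Z$ is a finite or countable family of independent Lévy processes, independent of $\mathcal F_0$.

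By the zero-one law, the completion of any filtration generated in this way is right-continuous. The setting of [11] is the case $Z=B$. In Definition 2.1, $\mathcal F_0$ is arbitrary and $B$ may be any Brownian motion of the filtration.

Initial data $(\xi,\gamma)$ are $\mathcal F_0$-measurable and square integrable, with $\xi_0\in L^2$ and $\gamma$ valued in $U$. An admissible control is a progressively measurable $U$-valued process. We write

$$W_t=\xi^1_0+B^1_t .$$

We shall use that a Gaussian variable of variance at least $1$, taken modulo $2\pi$, has a density bounded by $(2\pi)^{-1/2}+(2\pi)^{-1}<1$.

On an extension of a Lévy basis, let $\tilde Z$ be a copy of $Z$ independent of $\mathcal F_T$. For $a>0$ set

$$Z'_t=\tilde Z_{t\wedge a}+Z_t-Z_{t\wedge a},\qquad \mathcal F'_t=\mathcal F_0\vee\sigma(Z'_r:r\le t).$$

Every $\mathcal F_T$-measurable variable can be written as $V=F(\omega,Z)$, with $F$ jointly measurable for $\mathcal F_0$ and the path $\sigma$-field. Put $V'=F(\omega,Z')$. The map $V\mapsto V'$ preserves joint laws and fixes $\mathcal F_0$-measurable variables.

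**Lemma 2.1.**

(i) Let $t\ge a$ and $\mathcal G_t=\mathcal F_t\vee\mathcal F'_t$. The conditional law of $V$ given $\mathcal G_t$ is its conditional law given $\mathcal F_t$. The same holds for $V'$ and $\mathcal F'_t$.

(ii) $V'\to V$ in probability as $a\to0$.

*Proof.* We have $\mathcal G_t=\mathcal F_t\vee\sigma(\tilde Z_r:r\le a)=\mathcal F'_t\vee\sigma(Z_r:r\le a)$. The added $\sigma$-fields are independent of $\mathcal F_T$ and $\mathcal F'_T$ respectively, which proves (i).

As $r\downarrow0$, the $\sigma$-fields $\mathcal F_0\vee\sigma(Z_t-Z_r:r\le t\le T)$ increase and generate $\mathcal F_T$. So $V$ is a limit in probability of variables $V_r$ with $V_r'=V_r$ for $a\le r$. Since $V'-V'_r$ has the law of $V-V_r$, (ii) follows. ∎

For $k\ge6$ put $R_k=5\cdot4^k$ and $\alpha_k=2^{-2k^2}$. Direct calculation gives

$$
2R_{k+1}+3\le 8^k,\qquad 16\alpha_kR_k\le2^{-k-2},\qquad \sum_{j>k}4\alpha_jR_j\le\frac{\alpha_k}8 .\tag{2.1}
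$$

**Lemma 2.2.** For each $k\ge6$ there is a real trigonometric polynomial $\varphi_k(z,\theta)$, with periods $8^k$ and $2\pi$, such that $|\varphi_k|\le R_k$, $\varphi_k(z,\theta+\pi)=-\varphi_k(z,\theta)$, and the following holds. Let $\theta,\theta'$ be random angles with densities bounded by $1$ and any joint law. Then

(i) $P(|\varphi_k(z,\theta)-c|<3)\le8\cdot2^{-k}$ for all $z,c\in\mathbb R$;

(ii) $P(|\varphi_k(z,\theta)-\varphi_k(z',\theta')|<3)\le53\cdot2^{-k}$ whenever $2\le|z-z'|\le8^k-2$.

*Proof.* Let $q=2^k$ and let $\mathbb K=\{e_0,\dots,e_{q-1}\}$ be the field with $q$ elements. Enumerate the polynomials of degree at most $2$ over $\mathbb K$ as $\chi_a$, $a\in\mathbb Z/q^3\mathbb Z$. Fix a bijection $\iota:\mathbb K^2\to\{1,\dots,q^2\}$. For $\theta=\pi(j+r)/q$, with $j\in\{0,\dots,q-1\}$ and $0\le r<1$, define

$$f(z,\theta)=5\,\iota\big(e_j,\chi_{\lfloor z+r\rfloor}(e_j)\big),\qquad f(z,\theta+\pi)=-f(z,\theta).$$

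The map $z\mapsto f(z,\cdot)\in L^1(0,2\pi)$ is periodic and Lipschitz, so its range is compact. Hence the Fejér means of $f$ in both variables converge to $f$ in $L^1(d\theta)$, uniformly in $z$. They inherit the bound and the antisymmetry of $f$. Let $\varphi_k$ be one of them with $L^1$ error at most $1/q$. Then, for every $z$,

$$P\big(|\varphi_k(z,\theta)-f(z,\theta)|>1\big)\le 1/q .$$

The function $f(z,\cdot)$ has values in $5\mathbb Z$ and takes each value on a set of measure at most $\pi/q$. At most two values lie within distance $4$ of $c$. The probability in (i) is therefore at most $(1+2\pi)/q$.

In (ii), outside an event of probability at most $2/q$, the inequality forces $f(z,\theta)=f(z',\theta')$. The index $j$ of $\theta$ then satisfies $\chi_a(e_j)=\chi_{a'}(e_j)$ for some $a\in\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$ and $a'\in\{\lfloor z'\rfloor,\lfloor z'\rfloor+1\}$. In each of these four pairs $a\not\equiv a'\pmod{q^3}$, so the two polynomials agree at no more than two points. This leaves at most eight indices $j$, and the probability is at most $(2+16\pi)/q$. ∎

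## 3 Basic properties of the closed-loop equation

### 3.1 Construction of the equation

Fix $\varepsilon\in(0,1)$ and $n_0\in\mathbb N$. Let $a_k=2^{-k}$ and, for $k\ge6$, let $I_k=[a_k,a_{k-1})$. Larger $k$ thus means earlier time. Let $i(k)\in\{1,2\}$ have the parity of $k$. The coefficients built on these intervals are extended by zero to all other times. We construct two versions, A and B, in parallel.

Put $m_6=e^{-36}$ and $m_7=e^{-49}$. Suppose $m_k$ and $m_{k+1}$ are known. The objects on $I_k$ depend on a number $M=M_k\ge k+2$, which is chosen in Lemma 3.1. Set

$$m=m_{k+2}=e^{-M^2},\qquad \nu=M^{-3}\ \text{ in version A},\qquad \nu=4m\ \text{ in version B}.$$

In particular $m_k\le e^{-k^2}$ for all $k$.

**The weight.** Starting at $a_k$, lay out four consecutive intervals $I_k^1,\dots,I_k^4$, with $|I_k^2|=1/M$. We define $\beta\ge0$, vanishing on $I_k^2$ and after $I_k^4$, so that the integrals of $\beta^2$ over the four intervals are

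$$m,\qquad 0,\qquad \nu-2m,\qquad m_k-\nu .$$

- In version A, $\beta=2-2^{-k}$ on $I^1_k\cup I^3_k\cup I^4_k$. This determines their lengths.
- In version B, these three intervals have lengths $M^{-3}$, $M^{-3}$ and $4^{-k}$. On each of them $\beta$ is a multiple of a rescaled copy of a fixed $\rho\in C_c^\infty(0,1)$, where $0\le\rho\le2$ and $\int\rho^2=1$.

For large $M$ the four intervals fit in $I_k$, and

$$4m\le\nu<m_k,\qquad |I_k^1|,\,|I_k^3|\le M^{-3},\qquad 0\le\beta\le2 .\tag{3.1}$$

On $I_k$ let $\tau(t)=m+\int_{a_k}^t\beta^2$. Let $c_k$ be the left endpoint of $I_k^3$, and put $I_k^*=I_k^1\cup I_k^2\cup I_k^3$.

**The forcing.** With $\kappa=2\alpha_km/(\nu-2m)$, define $\Gamma$ and $\psi$ by the following table, and by zero on $I_k\setminus I_k^*$.

| | $\Gamma$ | $\psi$ | $\psi-\beta\Gamma$ |
|---|---|---|---|
| $I_k^1$ | $2\alpha_k(1-m/\tau)$ | $-2\alpha_km\beta/\tau$ | $-2\alpha_k\beta$ |
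| $I_k^2$ | $\alpha_k$ | $0$ | $0$ |
| $I_k^3$ | $\kappa(\nu/\tau-1)$ | $\kappa\nu\beta/\tau$ | $\kappa\beta$ |

The function $\Gamma$ is Lipschitz on $I_k$. It increases from $0$ to $\alpha_k$ on $I_k^1$ and decreases to $0$ on $I_k^3$. Since $\kappa\nu\le4\alpha_km$, we have

$$
\frac{\beta\psi}{\tau}=-\dot\Gamma,\qquad |\psi|\le\frac{4\alpha_km\beta}{\tau},\qquad\int_{I_k}\psi^2\le16\alpha_k^2m\le m .\tag{3.2}
$$

Write $\varphi_k(z,\theta)=\sum_{j}\varphi_{k,j}(z)e^{\mathrm ij\theta}$. By antisymmetry there is no term with $j=0$. For $t\in I_k^*$ put

$$N_k(t,z,w)=\sum_{j\ne0}\varphi_{k,j}(z)\exp\Big(\mathrm ijMw+\tfrac12j^2M^2(t-c_k)\Big),$$

and let $N_k=0$ at other times. On $I_k^*$ we have $\partial_tN_k+\frac12\partial_w^2N_k=0$. Expand also

$$N_k(t,z,w)^2=\sum_jd_j(t,z)e^{\mathrm ijMw}.$$

For $t\in I_k$, $s\in\mathbb R^2$ and $z=s_{i(k+1)}/(\alpha_{k+1}m_{k+1})$, define the real functions

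$$
\begin{aligned}
\eta(t,s,w)&=\psi(t)N_k(t,z,w),\\
\lambda(t,s,w)&=(\psi-\beta\Gamma)(t)\,N_k(t,z,w),\\
\ell(t,s,w)&=\mathbf 1_{I_k^3}(t)\frac{\beta(t)^2}{\nu-2m}\int_{I_k^*}\psi(r)^2\sum_jd_j(r,z)\,e^{\mathrm ijMw+j^2M^2(t-r)/2}\,dr .
\end{aligned}
$$

These are trigonometric polynomials in $s$, with a finite set of frequencies that does not depend on $M$. Let $\tilde\lambda$ and $\tilde\ell$ be obtained by multiplying each mode $e^{\mathrm i\langle\omega,s\rangle}$ by $e^{|\omega|^2/2}$. For a standard Gaussian vector $G$ in $\mathbb R^2$,

$$
\mathbb E\tilde\lambda(t,s+G,w)=\lambda(t,s,w),\qquad \mathbb E\tilde\ell(t,s+G,w)=\ell(t,s,w).\tag{3.3}
$$

**Lemma 3.1.** For all sufficiently large $M$, the following hold in addition to (3.1).

(P1) $|N_k|\le2R_k$ on $I_k^*$, and $|N_k|\le1/8$ on $I_k^1$.

(P2) For a Brownian motion $W$ with any initial value,

$$P\Big(\sup_{t\in I_k^3,\,z\in\mathbb R}|N_k(t,z,W_t)-\varphi_k(z,MW_{c_k})|>\tfrac14\Big)\le2^{-k}.$$

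(P3) On $I_k$, the functions $\tilde\lambda,\tilde\ell$ and their derivatives in $(s,w)$ of order at most $k+n_0$ are bounded by $\varepsilon2^{-k-n_0}$. In version B the same holds for derivatives in $(t,s,w)$, and for $\beta$ on $I_k^*$.

*Proof.* Here $C$ denotes constants independent of $M$.

For $t\le c_k$, the function $N_k$ is a Gaussian average of $\varphi_k$, so $|N_k|\le R_k$. On $I_k^1$ we have $c_k-t\ge1/M$, so every term of $N_k$ carries a factor at most $e^{-M/2}$. On $I_k^3$ we have $M^2(t-c_k)\le1/M$, so $|N_k(t,z,w)-\varphi_k(z,Mw)|\le C/M$. This gives (P1). It also gives (P2), because $\varphi_k$ is Lipschitz and

$$\mathbb E\sup_{t\in I_k^3}M^2|W_t-W_{c_k}|^2\le4/M .$$

For (P3), note that passing to $\tilde\lambda$ and $\tilde\ell$ multiplies each mode by at most $C$. Each differentiation costs at most a fixed power of $M$.

In version A, the derivatives of $\tilde\lambda$ are therefore bounded by $CM^Ce^{-M/2}$ on $I_k^1$. On $I_k^3$ they are bounded by $CM^Cm$, since $\kappa\le4mM^3$. In version B, the derivatives of $\beta$ and $\tilde\lambda$ on $I_k^*$ are bounded by $CM^C\sqrt m$.

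In the formula for $\ell$ we have $|t-r|\le3/M$. The factor $\beta^2/(\nu-2m)$ is at most $CM^C$, and in version B so are its derivatives. By (3.2), the derivatives of $\tilde\ell$ are bounded by $CM^Ce^{CM}m$.

Since $m=e^{-M^2}$, all these bounds tend to zero. ∎

We fix such an $M=M_k$ and pass to $k+1$. This completes the construction. By (2.1), (3.2) and (P1),

$$|\eta|\le2^{-k-2}\,m_{k+2}/\tau\le 2^{-k-2}\qquad\text{on }I_k.\tag{3.4}$$

For $i=1,2$, let $\beta_i$ equal $\beta$ on the intervals $I_k$ with $i(k)=i$, and zero elsewhere. Put $\tau_i(t)=\int_0^t\beta_i^2$. Since $\int_{I_k}\beta^2=m_k-m_{k+2}$, we have

$$\tau_{i(k)}=\tau,\qquad\tau_{i(k+1)}=m_{k+1}\qquad\text{on }I_k .$$

For an admissible control $u$ and $0<t\le1$, set

$$S^i_t=\int_0^t\beta_i(r)u_r\,dr,\qquad Y^i_t=\frac{S^i_t}{\tau_i(t)},\qquad g(t,s,w)=\sum_{i=1}^2\frac{\beta_i(t)s_i}{\tau_i(t)}+\eta(t,s,w).$$

The *closed-loop equation* is

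$$u_t=g(t,S_t,W_t),\qquad dt\otimes dP\text{-a.e. on }[0,1]\times\Omega .\tag{3.5}$$

We always have $\dot Y^i=\beta_i(u-\beta_iY^i)/\tau_i$. By (3.2), equation (3.5) therefore implies

$$
\dot Y^{i(k)}_t=-\dot\Gamma(t)\,N_k\big(t,Y_t^{i(k+1)}/\alpha_{k+1},W_t\big),\qquad\dot Y_t^{i(k+1)}=0\qquad\text{on }I_k,\tag{3.6}
$$

and $Y$ is constant on $[a_5,1]$. For a solution of (3.6),

$$|\dot Y|\le2R_k|\dot\Gamma|\ \text{ on }I_k,\qquad\int_{I_k}2R_k|\dot\Gamma|\,dt=4\alpha_kR_k .\tag{3.7}$$

### 3.2 Existence and non-existence theorems

**Theorem 3.1.** In both versions the following hold.

(i) On every basis there are admissible controls $u^n$ whose processes $S^n$ satisfy $\mathbb E\int_0^1|u^n_t-g(t,S^n_t,W_t)|^2dt\to0$.

(ii) For every law of the initial data, there is a basis on which (3.5) has an admissible solution.

*Proof.* (i) For $n\ge6$, let $Y^n=0$ on $[0,a_n]$. Define $Y^n$ afterwards by integrating (3.6) on $I_n,I_{n-1},\dots,I_6$, and keep it constant after $a_5$. By (3.7) and (2.1), $|Y^n|\le1/4$.

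Let $S^{n,i}=\tau_iY^{n,i}$. Put $u^n=g(t,S^n,W)$ on $[a_n,1]$ and $u^n=0$ elsewhere. Then $|u^n|\le1$ by (3.4), and $\dot S^{n,i}=\beta_iu^n$ by (3.2). So $S^n$ is the process associated with $u^n$. The residual vanishes after $a_n$ and is bounded by $1$ before.

(ii) By (3.7), the derivatives of the $Y^n$ are dominated by one deterministic integrable function. Hence the laws of $(\xi_0,\xi,\gamma,B,Y^n)$ are tight. Let $(\xi_0,\xi,\gamma,B,Y)$ have a limit law.

The increments of $B$ after $t$ remain independent of the initial data and of $(B,Y)$ up to $t$. Thus $B$ is a Brownian motion for the usual augmentation of the filtration they generate. For fixed $k$, the integral form of (3.6) on $I_k$ is a closed condition which holds for $n\ge k$. So it holds in the limit, as does the bound $|Y|\le 1/4$.

Put $S^i=\tau_iY^i$, and $u=g(t,S,W)\mathbf 1_{(0,1]}$. As before, $|u|\le1$, $\dot S^i=\beta_iu$ and $S_0=0$. Hence $u$ solves (3.5). ∎

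**Theorem 3.2.** In both versions, (3.5) has no admissible solution on any Lévy basis, for any initial data.

*Proof.* Suppose that $u$ is a solution. By (3.7) the limit $Y_{0+}$ exists, and it is $\mathcal F_0$-measurable by right-continuity. Put

$$\zeta_k=\frac{Y^{i(k)}_{a_{k-1}}}{\alpha_k},\qquad\theta_k=M_kW_{c_k},\qquad V_k=\varphi_k(\zeta_{k+1},\theta_k),\qquad \Delta_k=\zeta_k-\frac{Y^{i(k)}_{0+}}{\alpha_k}-V_k .$$

These variables are $\mathcal F_{a_{k-1}}$-measurable. Given $\mathcal F_{a_k}$, the variable $\theta_k$ is Gaussian with variance at least $M_k$. Its conditional density modulo $2\pi$ is therefore at most $1$.

Integrate (3.6) to compute $Y^{i(k)}_{a_{k-1}}-Y^{i(k)}_{0+}$. There are three contributions.

- The times before $a_k$ contribute at most $\alpha_k/8$ in absolute value, by (3.7) and (2.1).
- The interval $I_k^1$ contributes at most $\alpha_k/8$, by (P1).
- On $I_k^3$ the measure $-\dot\Gamma\,dt$ is positive with mass $\alpha_k$. By (P2), this contribution is within $\alpha_k/4$ of $\alpha_kV_k$ with probability at least $1-2^{-k}$.

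Consequently

$$P(|\Delta_k|>1/2)\le2^{-k}.\tag{3.8}$$

Fix $n>8$ and resample the noise as in Lemma 2.1, with $a=a_{n-1}$. For $8\le k\le n$ let

$$A_k=\big\{|\Delta_k|\le\tfrac12,\ |\Delta'_k|\le\tfrac12,\ |V_k-V_k'|\ge3\big\}\in\mathcal G_{a_{k-1}} .$$

Since $Y'_{0+}=Y_{0+}$, we have

$$2\le|\zeta_k-\zeta_k'|\le2R_k+1\qquad\text{on }A_k .\tag{3.9}$$

The variables $\zeta_{n+1}$ and $V_n'$ are measurable with respect to $\mathcal F_{a_n}\vee\sigma(\tilde Z)$. Given this $\sigma$-field, $\theta_n$ still has density at most $1$. Lemma 2.2(i) and (3.8) give $P(A_n^c)\le10\cdot2^{-n}$.

Now let $8\le k<n$. By Lemma 2.1(i), both $\theta_k$ and $\theta'_k$ have conditional densities at most $1$ given $\mathcal G_{a_k}$. We have no information on their joint law, and Lemma 2.2 needs none. On $A_{k+1}$, (3.9) and (2.1) give $2\le|\zeta_{k+1}-\zeta'_{k+1}|\le8^k-2$. Applying Lemma 2.2(ii) conditionally, together with (3.8), we obtain

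$$P(A_{k+1}\setminus A_k)\le55\cdot2^{-k}.$$

Summing gives $P(A_8)\ge1-55/128$. Thus $P(|\zeta_8-\zeta_8'|\ge2)>1/2$ for every $n>8$. As $n\to\infty$ this contradicts Lemma 2.1(ii). ∎

## 4 Formulation of the stochastic delay control problem

When the diffusion is constant and the coefficients do not depend on the laws, Hypothesis 4.1 of [11] reduces to the following.

**Hypothesis 4.1.** The functions $b,h,\Phi$ are differentiable in the state and control variables, with Lipschitz derivatives. The derivatives of $b$ are bounded, and those of $h$ and $\Phi$ have at most linear growth.

For $x\in\mathbb R^3$ write $\bar x=(x_1,x_2)$. In (1.1) and (1.2) we take

$$
\begin{aligned}
b^i&=\beta_i(t-1)\,v_\delta,\qquad i=1,2,\\
b^3&=\big(\tilde\ell-2v_\delta\tilde\lambda\big)(t-1,\ \bar x-\bar x_\delta,\ x_{\delta,1}),\\
h&=\tfrac12(v^2+v_\delta^2)+\sum_{i=1}^2\frac{2x_i}{\tau_i(1)}\big(\beta_i(t)v-\beta_i(t-1)v_\delta\big),\\
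\Phi&=x_3 .
\end{aligned}\tag{4.1}
$$

The state equation is solved by direct integration on any basis.

**Lemma 4.1.** Both versions satisfy Hypothesis 4.1. The drift is bounded, with bounded derivatives of every order in $(x,x_\delta,v,v_\delta)\in\mathbb R^6\times U^2$. The function $b^3$ and these derivatives of it, up to order $n_0$, are bounded by $\varepsilon$. In version B, the functions $b$ and $h$ are $C^\infty$ in all variables, including $t$.

*Proof.* The statements on the state and control derivatives of $b$ follow from (P3) and $|v_\delta|\le1$. The function $h$ is a quadratic polynomial with bounded coefficients.

In version B, the functions $\beta,\tilde\lambda,\tilde\ell$ are smooth on each $I_k$ and vanish near its endpoints. On $I_k^4$ we have $|\beta^{(j)}|\le C_j4^{k(j+1/2)}e^{-k^2/2}$. Together with (P3), this shows that each of their derivatives tends to zero uniformly as $t\downarrow0$. So the extensions by zero of $\beta_1,\beta_2,\tilde\lambda,\tilde\ell$ are smooth. ∎

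Next we compute the cost. Put $J_0=\mathbb E\big[\xi_0^3+\frac12\int_{-1}^0\gamma_t^2\,dt\big]$, where $\xi^3_0$ is the third component of $\xi_0$.

**Lemma 4.2.** On every basis and for every admissible control $u$,

$$
J(u)=J_0+\mathbb E\int_0^1|u_t-g(t,S_t,W_t)|^2dt+\frac12\mathbb E\int_1^2u_t^2\,dt .\tag{4.2}
$$

*Proof.* Below, $\eta$, $\lambda$, $\ell$ and $g$ are evaluated at $(t,S_t,W_t)$.

*Step 1.* We have $\frac d{dt}\big((S^i)^2/\tau_i\big)=2\beta_iY^iu-(\beta_iY^i)^2$. Moreover $(S_t^i)^2/\tau_i(t)\le t$ by the Cauchy–Schwarz inequality. Since $\beta_1\beta_2=0$,

$$
\int_0^1\Big(u-\sum_i\beta_iY^i\Big)^2dt=\int_0^1u^2dt-\sum_i\frac{(S^i_1)^2}{\tau_i(1)} .\tag{4.3}
$$

*Step 2.* Fix $k$ and let $i=i(k)$. Whatever the control, $z=S_t^{i(k+1)}/(\alpha_{k+1}m_{k+1})$ is constant on $I_k$ and $\mathcal F_{a_k}$-measurable. Hence $N_t=N_k(t,z,W_t)$ is a bounded martingale on $I_k^*$. The adapted, absolutely continuous process $\Gamma S^i$ vanishes at both ends of $I_k^*$. Integration by parts gives

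$$\mathbb E\int_{I_k}N(\dot\Gamma S^i+\Gamma\beta u)\,dt=0 .$$

By (3.2), $\eta\beta Y^i=-\dot\Gamma NS^i$. Therefore

$$
\mathbb E\int_{I_k}\eta\,(u-\beta Y^i)\,dt=\mathbb E\int_{I_k}(\psi-\beta\Gamma)Nu\,dt=\mathbb E\int_{I_k}\lambda u\,dt .\tag{4.4}
$$

The processes $\exp(\mathrm ijMW_t+j^2M^2t/2)$ are martingales. So, for $r,t\in I_k^*$ in either order,

$$\mathbb E\sum_jd_j(r,z)\,e^{\mathrm ijMW_t+j^2M^2(t-r)/2}=\mathbb E N_r^2 .$$

Since $\int_{I_k^3}\beta^2=\nu-2m$, it follows that $\mathbb E\int_{I_k}\ell\,dt=\mathbb E\int_{I_k}\eta^2dt$.

We may sum over $k$, because $\eta,\lambda,\ell$ are bounded and the left side of (4.3) is at most $1$. We obtain

$$
\mathbb E\int_0^1|u-g|^2dt=\mathbb E\Big[\int_0^1(u^2-2\lambda u+\ell)\,dt-\sum_i\frac{(S^i_1)^2}{\tau_i(1)}\Big].\tag{4.5}
$$

*Step 3.* The drift vanishes on $[0,1]$. Thus, for $t\in[0,1]$,

$$X^1_t=W_t,\qquad \bar X_{t+1}-\bar X_t=S_t+G_t,\qquad G_t=\bar B_{t+1}-\bar B_t .$$

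The vector $G_t$ is standard Gaussian and independent of $\mathcal F_t$. By (3.3),

$$\mathbb E\Phi(X_2)=\mathbb E\xi^3_0+\mathbb E\int_0^1(\ell-2\lambda u)\,dt .$$

The terms of $h$ that contain $x$ contribute

$$-\sum_i\frac2{\tau_i(1)}\mathbb E\int_0^1\beta_iu_t\,(S_t^i+G_t^i)\,dt=-\sum_i\frac{\mathbb E(S_1^i)^2}{\tau_i(1)} .$$

The remaining terms of $h$ contribute $\mathbb E\big[\frac12\int_{-1}^0\gamma^2+\int_0^1u^2+\frac12\int_1^2u^2\big]$. Adding these expressions and using (4.5) gives (4.2). ∎

The last lemma says that, in version A, the feedback is feasible after any admissible past.

**Lemma 4.3.** In version A, every admissible control satisfies $|g(t,S_t,W_t)|\le1$ for all $t\in(0,1]$.

*Proof.* If $\beta(t)=0$, then $g=0$. Otherwise $t\in I_k$ for some $k$, and $\beta(t)=2-2^{-k}$. Let $i=i(k)$. If $r<a_k$ and $\beta_i(r)\neq0$, then $\beta(t)\le(1-2^{-k-2})\beta_i(r)$. Hence

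$$\beta(t)|S^i_t|\le\int_0^t\beta(t)\beta_i(r)\,dr\le\tau(t)-2^{-k-2}m_{k+2}.$$

Divide by $\tau(t)$ and add (3.4). ∎

## 5 Non-solvability of the necessary condition

The diffusion is constant, so it contributes nothing to the derivatives of the Hamiltonian, and we take $H=\langle b,p\rangle+h$. Write $H_x(t)$, and so on, for the derivatives along $(X^u,u,p)$, with value zero for $t>T$. The adjoint equation is

$$
p_t=\mathbb E^{\mathcal F_t}\Big[\Phi_x(X_T)+\int_t^T\big(H_x(r)+H_{x_\delta}(r+\delta)\big)dr\Big].\tag{5.1}
$$

In the setting of [11], martingale representation makes (5.1) equivalent to the anticipated backward equation used there. The form (5.1) is meaningful on every basis.

**Lemma 5.1.** For the problem (4.1), equation (5.1) has a unique solution. An admissible control $u$ is an extremal if and only if

$$
\frac d{d\theta}J\big(u+\theta(v-u)\big)\Big|_{\theta=0+}\ge0\qquad\text{for every admissible }v .\tag{5.2}
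$$

*Proof.* Since $H$ does not depend on $x_3$ or $x_{\delta,3}$, we have $p^3=1$. Put $\bar h=h+b^3$. Then $H_x=\bar h_x$ and $H_{x_\delta}=\bar h_{x_\delta}$, so (5.1) gives $p^1,p^2$ explicitly. Also $J=\mathbb E\xi_0^3+\mathbb E\int_0^2\bar h\,dt$.

Let $\hat v=v-u$, extended by zero to negative times. For $i=1,2$, the variation of $X^i$ is $K^i_t=\int_0^t\beta_i(r-1)\hat v_{r-1}\,dr$. By dominated convergence, the derivative in (5.2) equals

$$\mathbb E\int_0^2\Big(\sum_{i=1}^2\big(\bar h_{x_i}K^i_t+\bar h_{x_{\delta,i}}K^i_{t-1}\big)+\bar h_v\hat v_t+\bar h_{v_\delta}\hat v_{t-1}\Big)dt .$$

By Fubini's theorem and (5.1), the terms containing $K$ add up to $\mathbb E\int_0^2\sum_{i\le2}p^i_t\beta_i(t-1)\hat v_{t-1}\,dt$. Hence the derivative is

$$\mathbb E\int_0^2\Lambda_t\hat v_t\,dt,\qquad\Lambda_t=H_v(t)+\mathbb E^{\mathcal F_t}[H_{v_\delta}(t+1)],$$

where we take a progressive version of $\Lambda$. So (1.3) implies (5.2). Conversely, (5.2) with $v=-\operatorname{sgn}\Lambda$ gives $\Lambda u=-|\Lambda|$ a.e., which is (1.3). ∎

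We can now prove the main result.

**Theorem 5.1 (No extremal).** For any $\varepsilon\in(0,1)$ and $n_0\in\mathbb N$, version A of (4.1) satisfies Hypothesis 4.1 and has the following properties.

(i) On every basis, $\inf J=J_0$.

(ii) For every law of the initial data, some basis carries an optimal control, and this control is an extremal.

(iii) On every Lévy basis and for all initial data, no admissible control satisfies (1.3). In particular there is no optimal control.

*Proof.* Hypothesis 4.1 holds by Lemma 4.1. Statements (i) and (ii) follow from (4.2), Theorem 3.1 and Lemma 5.1, since the controls constructed there vanish on $(1,2]$.

For (iii), let $u$ be an extremal and put $e_t=u_t-g(t,S_t,W_t)$ on $(0,1]$. By Lemma 4.3, $|e|\le2$. Let $c$ be the smallest number in $[0,1]$ such that $e=0$ a.e. on $[c,1]\times\Omega$. Suppose that $c>0$.

Only finitely many $I_k$ meet $[c/2,1]$, so $\partial_sg$ is bounded for these times. For $0<l<c/2$, set

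$$v=u-e\,\mathbf 1_{[c-l,c]} .$$

On $[c-l,c]$ this process equals $g(t,S_t,W_t)$, so it is admissible by Lemma 4.3.

Let $D_t$ be the derivative of $g(t,S_t,W_t)$ when $u$ is varied in the direction $v-u$. Then $D_t=0$ for $t<c-l$. Afterwards $|D_t|\le C\int_{c-l}^c|e_r|\,dr$, with $C$ independent of $l$. We differentiate (4.2) and use that $e=0$ after $c$. By (5.2),

$$0\le-2\,\mathbb E\int_{c-l}^ce_t(e_t+D_t)\,dt\le-2(1-Cl)\,\mathbb E\int_{c-l}^ce_t^2\,dt .$$

For $Cl<1$ this forces $e=0$ a.e. on $[c-l,c]\times\Omega$, contrary to the choice of $c$.

Hence $c=0$, and $u$ solves (3.5). By Theorem 3.2 this is impossible on a Lévy basis. ∎

Regularity in time does not restore the existence of an optimal control.

**Theorem 5.2 (Smooth coefficients).** Version B of (4.1) has coefficients of class $C^\infty$ in all variables and satisfies Hypothesis 4.1. Statements (i) and (ii) of Theorem 5.1 hold for it. It has no optimal control on any Lévy basis, for any initial data.

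*Proof.* The regularity is Lemma 4.1, and (i) and (ii) are proved as before. By (i) and (4.2), an optimal control would solve (3.5). Theorem 3.2 excludes this on a Lévy basis. ∎

**Remark 5.1.** Replace $b^3$ by zero. The problem becomes linear-quadratic, and the proof of Lemma 4.2 gives (4.2) with $\eta=0$. The cost functional is then convex, and $u=0$ is optimal on every basis. By Lemma 4.1, a perturbation of the drift of size at most $\varepsilon$ in $C^{n_0}$, in the state and control variables, removes every extremal of version A from every Lévy basis. Thus the existence of extremals under convexity does not extend to any $C^{n_0}$ neighbourhood of the convex problems, even with non-degenerate additive noise and a Hamiltonian uniformly convex in the control.

**Remark 5.2.** Lemma 4.3 uses the discontinuous weight of version A. We have not determined whether version B has non-optimal extremals on a Lévy basis, nor whether the state dimension can be lowered.
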